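\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amsthm,amssymb,bm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\GS{[\![M]\!]}
\def\bA{{\bm A}}\def\bB{{\bm B}}\def\bC{{\bm C}}\def\bD{{\bm D}}
\def\bE{{\bm E}}\def\bI{{\bm I}}\def\bK{{\bm K}}\def\bL{{\bm L}}
\def\bN{{\bm N}}\def\bP{{\bm P}}\def\bQ{{\bm Q}}\def\bR{{\bm R}}
\def\bV{{\bm V}}\def\bZ{{\bm Z}}\def\one{{\bm 1}}
\def\sd{\mathbin{\triangle}}
\DeclareMathOperator{\tr}{tr}

\title{MAP Inference for Nonsymmetric Determinantal Point Processes\\ at the Log-Density Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonsymmetric determinantal point processes (NDPPs) model both attraction and repulsion among the items of a collection. Maximum a posteriori (MAP) inference asks for the most probable set of $k$ out of $M$ items. The greedy guarantee of Gartrell et al.\ for this problem needs assumptions on the singular values of the kernel, and the later local search algorithm of Anari and Vuong has ratio $k^{O(k)}$. We give a deterministic polynomial-time algorithm that, for every positive semidefinite NDPP kernel and every budget $k=M^\beta$, has ratio $\rho^k$ with $\rho=O(k^{(1-\beta)/2+\varepsilon})$, for any fixed $\varepsilon>0$. In particular, $\rho=O(M^{1/8+\varepsilon})$ for all budgets. The algorithm rests on a matrix decomposition that carries the log-density method from dense subgraphs over to determinants. We also show that an exponent below $1/8$ would improve the best known approximation for Densest $k$-Subgraph, and that our exponent is optimal for every $\beta\le1/2$ under the Dense versus Random conjecture.
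\end{abstract}

\section{Introduction}

A determinantal point process (DPP) scores each subset of $M$ items by a principal minor of an $M\times M$ kernel. Such models are widely used for subset selection, for instance in summarization and recommendation \citep{kulesza2012}. A symmetric kernel can only make items repel each other. A \emph{nonsymmetric} DPP (NDPP) can also express that two items, such as a printer and its ink, tend to be chosen together \citep{gartrell2019}. When an application needs a single set of $k$ items, it must solve the MAP inference problem of finding the largest principal minor of order $k$. We say that an algorithm has \emph{base} $\rho$ if its minor is always within a factor $\rho^k$ of the largest one.

\citet{gartrell2021} gave the first guarantee for NDPPs. It concerns the greedy algorithm, requires the singular values of all small principal submatrices to exceed $1$, and weakens as these values spread out. \citet{anari2022} showed that greedy has no finite ratio in general, and that local search with swaps of two items has base $k^{O(1)}$. To our knowledge, this is the best published guarantee for general NDPPs. Local optimality of this kind cannot give a base below $k/2$.\footnote{Take the Gram matrix of the standard basis of $\mathbb R^k$ together with the rows of a Hadamard matrix divided by $\sqrt2$. The standard basis is a local optimum of value $1$, and the other $k$ vectors have value $(k/2)^k$.} Even a method that reduces the problem to a matrix with bounded entries faces a barrier at $\sqrt k$, because Hadamard's inequality is tight.

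This paper passes that barrier by a polynomial factor and gives evidence that the new exponent is the right one.

\textbf{Inference}: For $k=M^\beta$ we obtain base $O(k^{(1-\beta)/2+\varepsilon})$ in deterministic polynomial time, with no assumption on the rank or the singular values of the kernel (Theorem~\ref{thm:main} and Corollary~\ref{cor:exponent}). Since $k^{(1-\beta)/2}=(M/k)^{\beta/2}$, this is polynomially smaller than both $\sqrt k$ and $\sqrt{M/k}$ for every fixed $\beta\in(0,1)$ and small $\varepsilon$. At $k=\sqrt M$ those two quantities equal $M^{1/4}$, and our base is $O(M^{1/8+\varepsilon})$. Under the assumption of \citet{gartrell2021}, the same algorithm improves their log-determinant ratio for every kernel (Corollary~\ref{cor:logdet}).

\textbf{Hardness}: An algorithm with base $\rho$ finds dense subgraphs on at most $k$ vertices within a factor $O(\rho^2\log^3k)$ (Theorem~\ref{thm:hard}). Our exponent $1/8$ therefore corresponds exactly to the exponent $1/4$ of \citet{bhaskara2010} for Densest $k$-Subgraph.

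These results concern approximation quality. The running time is a polynomial in $M$ whose degree grows with $1/\varepsilon$, so the algorithm does not replace linear-time greedy on very large catalogs.

\section{Background}

Let $\GS=\{1,\dots,M\}$. For a matrix $\bL$, we write $\bL_{I,J}$ for the submatrix with rows $I$ and columns $J$, and $\bL_Y=\bL_{Y,Y}$. The empty determinant is $1$. A real square matrix $\bL$, symmetric or not, is \emph{positive semidefinite} (PSD) if $v^\top\bL v\ge0$ for all real $v$. It is \emph{positive definite} (PD) if the inequality is strict for $v\ne0$. The eigenvalues of a PD matrix have positive real parts, and its inverse and principal submatrices are PD. Hence PD matrices have positive principal minors, and PSD matrices have nonnegative ones.

An NDPP with PSD kernel $\bL$ gives the set $Y$ a probability proportional to $\det(\bL_Y)$. This class contains the kernels $\bV\bV^\top+\bB\bC\bB^\top$, with $\bC$ skew-symmetric, of \citet{gartrell2021}. MAP inference with budget $k$ asks for a set
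\[
Y^*\in\operatorname*{argmax}_{Y\subseteq\GS,\ |Y|=k}\det(\bL_Y).
\]
The budgets $1$ and $M$ are trivial, so we assume $2\le k<M$.

Let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme singular values over all $\bL_Y$ with $|Y|\le2k$. Theorem~2 of \citet{gartrell2021} states that if $\sigma_{\min}>1$, then the greedy set $Y^G$ satisfies
\begin{equation}\label{eq:old}
\log\det(\bL_{Y^G})\ge\frac{4(1-e^{-1/4})}{2(\log\sigma_{\max}/\log\sigma_{\min})-1}\,\log\det(\bL_{Y^*}).
\end{equation}
The unconditional result of \citet{anari2022} builds on stability properties of NDPPs due to \citet{alimohammadi2021}. Streaming and online variants were studied by \citet{reddy2021}. For symmetric kernels, \citet{nikolov2015} obtains base $e+o(1)$ from a convex relaxation. The largest $k\times k$ minor of an arbitrary matrix is a special case of NDPP MAP inference. For it, \citet{anari2020} give ratio $k^{O(k)}$, and \citet{anstreicher2026} study convex bounds and exact and approximate algorithms.

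We use the operator, Frobenius and nuclear norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Recall that $\|\bP\bQ\|_*\le\|\bP\|_F\|\bQ\|_F$, and that $\|\bA\|_*\le\sqrt a\,\|\bA\|_F$ if $\bA$ has $a$ columns. For a vector $x\ge0$, let $x(U)=\sum_{i\in U}x_i$, $|x|=\sum_ix_i$ and $x^U=\prod_{i\in U}x_i$. Let $\bD_x$ be the diagonal matrix with diagonal $x$, let $\one_U$ be the indicator vector of $U$, and let $\one_i=\one_{\{i\}}$. We will work with the generating polynomial
\[
p(x,t)=\det(\bI+t\bD_x\bL)=\sum_{j=0}^Mc_j(x)\,t^j,
\qquad c_j(x)=\sum_{|U|=j}x^U\det(\bL_U).
\]
A weight vector can be rounded to a set. The next lemma is the derandomized rounding of \citet{nikolov2015}, which does not need symmetry. All proofs are in Appendix~\ref{sec:proofs}.

\begin{lemma}\label{lem:round}
Given a rational PSD matrix $\bL$, a nonzero rational vector $x\ge0$ and $1\le j\le M$, one can find in polynomial time a set $Y$ of size $j$ with $\det(\bL_Y)\ge\big(j/(e|x|)\big)^j\,c_j(x)$.
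\end{lemma}

Throughout, $s\in\{1,\dots,k\}$ is a parameter that controls the running time. With $H_k=\sum_{j=1}^k1/j$, we set
\begin{gather}
\beta=\frac{\log k}{\log M},\qquad
\alpha=k^{1-\beta}=(M/k)^\beta=M^{\beta(1-\beta)}\le M^{1/4},\qquad
G=H_k\sqrt{6(1+\log_2M)},\notag\\
\nu=\min\Big\{\sqrt{5k/s},\ \ 16\,G\,\alpha^{(1+1/s)/2}\Big\}.\label{eq:nu}
\end{gather}
Note that $1\le\nu\le\sqrt{5k}$.

\section{A matrix decomposition and the search for large minors}\label{sec:search}

Our inference algorithm improves its current solution whenever it finds a large minor in a certain auxiliary matrix. This section treats that search problem for an arbitrary matrix $\bR$. A \emph{large minor} of $\bR$ is a pair $(I,J)$ with $1\le|I|=|J|\le k$ and $|\det(\bR_{I,J})|\ge1$.

We borrow the outline of the search from the log-density algorithm of \citet{bhaskara2010}. That algorithm keeps a set $S$ of vertices. A \emph{backbone} step replaces $S$ by its neighborhood, and a \emph{hair} step intersects $S$ with the neighborhood of a guessed vertex. If a step fails to bring $S$ closer to the hidden dense subgraph, then it exposes some other dense subgraph.

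This outline cannot be applied directly to the weights $\bR_{ij}^2$, because a dense block need not have a large determinant. An all-ones block, for example, has rank one. The following decomposition lets us set such blocks aside.

\begin{lemma}\label{lem:decomp}
Given a rational $M\times N$ matrix $\bZ$ with $N\le M$, one can find in polynomial time either a large minor of $\bZ$ or a decomposition $\bZ=\bA+\bE$ such that
\begin{enumerate}
\item[(a)] $\|\bA_{I,J}\|_*\le G\sqrt{|I||J|}$ for all row sets $I$ and column sets $J$;
\item[(b)] every row of $\bE$ has squared norm at most $6N/k$, and $\bE=\bm0$ if $N\le k$.
\end{enumerate}
\end{lemma}

For $N\le k$ this is a version of the theorem of \citet{matousek2020} that bounds the $\gamma_2$ factorization norm by subdeterminants, with a slightly larger logarithmic factor. For $N>k$ we have no control over minors of order above $k$, and the term $\bE$ accounts for them.

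A \emph{level set} of a vector $z\ge0$ is a nonempty set $\{j:z_j\ge\theta\}$ with $\theta>0$. Algorithm~\ref{alg:search} explores states $(\bZ,S)$, where $\bZ\in\{\bR,\bR^\top\}$ and $S$ is a set of columns of $\bZ$. It computes a new decomposition at every state, and its hair steps read only $\bE$.

\begin{algorithm}[ht]
\caption{Search for a large minor}\label{alg:search}
\begin{algorithmic}[1]
\State \textbf{Input:} $\bR\in\mathbb Q^{M\times M}$ and integers $k,s$
\State examine all minors of order at most $s$, and \textbf{return} a large one if there is one
\State $\mathcal F_0\gets\{(\bR,\{j\}):j\in\GS\}$ and $\mathcal F_1,\dots,\mathcal F_s\gets\emptyset$
\For{$\ell=0,\dots,s-1$ and each $(\bZ,S)\in\mathcal F_\ell$}
\State apply Lemma~\ref{lem:decomp} to $\bZ_{\GS,S}$
\If{it finds a large minor} \textbf{return} the corresponding minor of $\bR$
\ElsIf{$|S|\le k$} \Comment{backbone step}
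\State add $(\bZ^\top,S')$ to $\mathcal F_{\ell+1}$ for each level set $S'$ of $\big(\min\{1,\|\bZ_{i,S}\|^2\}\big)_{i\in\GS}$
\Else \Comment{hair step}
\State add $(\bZ,S')$ to $\mathcal F_{\ell+1}$ for each $i\in\GS$ and each level set $S'$ of $(\bE_{ij}^2)_{j\in S}$
\EndIf
\EndFor
\State \textbf{return} \textsc{none}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:search}
Algorithm~\ref{alg:search} runs in time $M^{O(s)}$ times a polynomial in the input length. Suppose that it returns \textsc{none} and that every row and column of $\bR$ has squared norm at most $M/k$. Then $|\det(\bR_T)|\le\nu^{|T|}$ for all $T\subseteq\GS$ with $|T|\le k+1$.
\end{theorem}

In the proof, the role of the hidden dense subgraph is played by a submatrix $\bR_{I,J}$ with the largest nuclear norm per row and column. If this norm were too large, each step would increase $|S\cap J|/|S|^\beta$ by a factor greater than $\alpha^{1/s}$. That quantity starts at $1$ and can never exceed $\alpha$.

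\section{MAP inference}\label{sec:map}

After adding a tiny multiple of the identity, we may assume that $\bL$ is PD (Appendix~\ref{sec:proof-main}). For $x\ge0$ and $t>0$, define
\[
\bR(x,t)=\big((t\bL)^{-1}+\bD_x\big)^{-1}=t\bL(\bI+t\bD_x\bL)^{-1},
\qquad \mu(x,t)=\sum_ix_i\,\bR(x,t)_{ii}.
\]
The matrix $\bR(x,t)$ is PD, and it records the marginal gains of $p$.

\begin{lemma}\label{lem:resolvent}
Let $\bL$ be PD and $\bR=\bR(x,t)$. Then:
\begin{enumerate}
\item[(a)] $p(x+y,t)=p(x,t)\det(\bI+\bD_y\bR)$ for all real $y$, and $\mu(x,t)=\sum_jj\,c_j(x)t^j/p(x,t)$;
\item[(b)] $\sum_jx_j\bR_{ji}^2\le\bR_{ii}$ and $\sum_jx_j\bR_{ij}^2\le\bR_{ii}$ for all $i$;
\item[(c)] $\det(\bI+\bR_{I\cup J})\ge|\det(\bR_{I,J})|$ whenever $|I|=|J|$.
\end{enumerate}
\end{lemma}

By (a), $\mu(x,t)$ is the expected size of a set drawn with probability proportional to $t^{|U|}x^U\det(\bL_U)$. By (c), any sufficiently large minor of $\bR$, principal or not, gives a way to increase $p$. By (b), keeping weight $k/M$ on every item supplies the norm bound that Theorem~\ref{thm:search} requires. Algorithm~\ref{alg:map} uses these facts and raises $t$ until the expected size reaches $k$.

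\begin{algorithm}[ht]
\caption{MAP inference for NDPPs}\label{alg:map}
\begin{algorithmic}[1]
\State \textbf{Input:} a PD matrix $\bL\in\mathbb Q^{M\times M}$ and integers $k,s$
\State $u\gets0\in\mathbb Z^M$ and $t\gets1/(3\sum_{i,j}|\bL_{ij}|)$ \Comment{$x$ always denotes $(k/M)\one_{\GS}+u$}
\While{$\mu(x,t)<k$}
\If{some $i$ has $u_i\ge1$ and $\bR(x,t)_{ii}\le1/2$}
\State $u\gets u-\one_i$ \Comment{deletion}
\ElsIf{Algorithm~\ref{alg:search} finds a large minor $(I,J)$ of $\bR(x,t)/8$}
\State $u\gets u+\one_{I\cup J}$ \Comment{addition}
\Else
\State $x^-\gets x$ and $t\gets2t$ \Comment{doubling}
\EndIf
\EndWhile
\State $x^+\gets x$ and $y\gets x^-+16x^+$
\State for all $i,i'\in\GS$, round $y+\one_i+\one_{i'}$ to a set of size $k$ by Lemma~\ref{lem:round}
\State \textbf{return} the rounded set $Y$ with the largest $\det(\bL_Y)$
\end{algorithmic}
\end{algorithm}

It remains to obtain exactly $k$ items. For symmetric kernels the coefficients $c_j(x)$ are log-concave in $j$, so one can interpolate between a size below $k$ and a size above it. This fails for NDPPs. If $\bL$ is nearly skew-symmetric, for instance, all odd coefficients are nearly zero. Interpolation does hold within each parity class, by the classical Hermite--Biehler argument.

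\begin{lemma}\label{lem:interp}
Let $\bL$ be PD, let $t>0$, and let all entries of $x$ be positive. If $0\le j_1\le k\le j_2\le M$ and $j_1\equiv j_2\equiv k\pmod2$, then $c_k(x)t^k\ge\min\{c_{j_1}(x)t^{j_1},\,c_{j_2}(x)t^{j_2}\}$.
\end{lemma}

To reach the right parity class we use an exchange inequality. Such inequalities are the main tool of \citet{anari2022}, who apply them to sets of equal size. The one we need compares sets whose sizes have different parities, and it moves only one item.

\begin{lemma}\label{lem:exchange}
Let $\bL$ be PD and let $|U\sd T|$ be odd. Then some $i\in U\sd T$ satisfies
\[
\det(\bL_U)\det(\bL_T)\le|U\sd T|^2\,\det(\bL_{U\sd\{i\}})\det(\bL_{T\sd\{i\}}).
\]
\end{lemma}

The two items $i,i'$ at the end of Algorithm~\ref{alg:map} are guesses for this exchange, one for each side of $k$.

\subsection{Approximation guarantee for NDPP MAP inference}

\begin{theorem}[Main result]\label{thm:main}
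There are an absolute constant $C\ge1$ and a deterministic algorithm with the following property. Given a rational $M\times M$ matrix $\bL$ with $\bL+\bL^\top\succeq0$, a budget $2\le k<M$ and an integer $1\le s\le k$, it returns a set $Y$ of size $k$ such that
\[
\det(\bL_Y)\ge\rho^{-k}\det(\bL_{Y^*}),\qquad
\rho=C\nu=O\Big(\min\Big\{\sqrt{k/s},\ \ k^{\frac{1-\beta}2\left(1+\frac1s\right)}\log k\,\sqrt{\log M}\Big\}\Big),
\]
where $\beta=\log k/\log M$. Its running time is $M^{O(s)}$ times a polynomial in the input length.
\end{theorem}

The first term in the minimum matters when $k$ is very small relative to $M$. For any fixed $\delta>0$ and all large $k$, it gives base $\delta\sqrt k$ in polynomial time. The second term lowers the exponent.

\begin{corollary}\label{cor:exponent}
For every fixed $\varepsilon>0$, NDPP MAP inference has a deterministic polynomial-time algorithm with base $O(k^{(1-\beta)/2+\varepsilon})$, which is $O(M^{1/8+\varepsilon})$. In time $M^{O(\log k)}$ times a polynomial, the base is $O(M^{1/8}\log^{3/2}M)$. The two bounds in terms of $M$ also hold for finding the $k\times k$ minor of largest absolute value in an arbitrary rational $m\times n$ matrix, with $M=m+n$.
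\end{corollary}

Theorem~\ref{thm:main} also yields a bound of the same form as \eqref{eq:old}.

\begin{corollary}\label{cor:logdet}
If $\sigma_{\min}>1$, then the set $Y$ of Theorem~\ref{thm:main} satisfies
\[
\log\det(\bL_Y)\ge\frac{\log\sigma_{\min}}{\log\min\{\sigma_{\max},\ \rho\,\sigma_{\min}\}}\,\log\det(\bL_{Y^*}).
\]
\end{corollary}

This ratio is always larger than the one in \eqref{eq:old}. The part that involves $\sigma_{\max}$ holds for any set of size $k$. The gain is that the ratio stays bounded away from zero as $\sigma_{\max}\to\infty$. Table~\ref{tab:compare} compares the guarantees.

\begin{table}[ht]
\centering
\caption{Polynomial-time MAP inference with budget $k=M^\beta$. Base $\rho$ means ratio $\rho^k$.}\label{tab:compare}
\smallskip
\begin{tabular}{lll}
\toprule
Algorithm & Kernels & Guarantee\\
\midrule
Convex relaxation \citep{nikolov2015} & symmetric PSD & base $e+o(1)$\\
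Greedy \citep{gartrell2021} & PSD, $\sigma_{\min}>1$ & inequality \eqref{eq:old}\\
Local search \citep{anari2022} & PSD & base $k^{O(1)}$\\
This paper & PSD & base $O(k^{(1-\beta)/2+\varepsilon})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Hardness of improving the exponent}

A graph becomes a skew-symmetric kernel when its edges receive random signs, a device familiar from the work of \citet{godsil1981} on matchings. MAP inference on this kernel finds dense subgraphs.

\begin{theorem}\label{thm:hard}
Suppose that an algorithm has base $\rho$ on all skew-symmetric kernels in $\{0,\pm1\}^{M\times M}$, for all budgets up to $k$. Given a graph on $M$ vertices, let $d^*$ be the largest average degree of a subgraph on at most $k$ vertices. With at most $k$ calls to the algorithm and polynomial extra time, one can find, with probability at least $1/2$, a subgraph on at most $k$ vertices with average degree $\Omega\big(d^*/(\rho^2\log^3k)\big)$.
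\end{theorem}

For approximating Densest $k$-Subgraph it suffices to find subgraphs on at most $k$ vertices \citep[Section~2]{bhaskara2010}. A base of $M^{1/8-\varepsilon}$ for all budgets would therefore beat the exponent $1/4$ for that problem.

The Dense versus Random conjecture \citep[Conjecture~1.4]{chlamtac2017} gives a sharper conclusion. It asserts that for all $0<\gamma<1$, all sufficiently small $\varepsilon>0$ and all $k\le\sqrt M$, no polynomial-time algorithm distinguishes with high probability between the random graph $\mathcal G(M,M^{\gamma-1})$ and an adversarial graph that has a $k$-vertex subgraph of average degree $k^{\gamma-\varepsilon}$. We take it to cover randomized algorithms.

\begin{corollary}\label{cor:dvr}
Fix $\beta\in(0,1/2]$ and $\varepsilon>0$. In polynomial time, base $O(M^{\beta(1-\beta)/2+\varepsilon})$ is achievable for all budgets up to $M^\beta$. Under the Dense versus Random conjecture, base $O(M^{\beta(1-\beta)/2-\varepsilon})$ is not.
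\end{corollary}

\section{Conclusion}

MAP inference for NDPPs admits base $O(k^{(1-\beta)/2+\varepsilon})$ at budget $k=M^\beta$, and hence base $O(M^{1/8+\varepsilon})$ at every budget, with no condition on the singular values of the kernel. The matching lower bound is conditional and covers $\beta\le1/2$. We make no claim of optimality for larger budgets. It also remains open whether comparable guarantees can be obtained for low-rank kernels in time nearly linear in $M$.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:round}}

For $|Y|\le j$, let
\[
g(Y)=\sum_{U\supseteq Y,\ |U|=j}x^{U\setminus Y}\det(\bL_U)\ge0.
\]
Let $x'$ be $x$ with its entries in $Y$ replaced by $1$. Then $g(Y)$ is the coefficient of $\tau^j$ in $\det(\bD_{\one_{\GS\setminus Y}}+\tau\bD_{x'}\bL)$, so it can be computed by interpolation.

For $|Y|<j$ we have $\sum_{i\notin Y}x_i\,g(Y\cup\{i\})=(j-|Y|)\,g(Y)$. The item $i\notin Y$ that maximizes $g(Y\cup\{i\})$ therefore has $g(Y\cup\{i\})\ge(j-|Y|)\,g(Y)/|x|$. Start from $g(\emptyset)=c_j(x)$ and add such an item $j$ times. The final set has $\det(\bL_Y)=g(Y)\ge j!\,c_j(x)/|x|^j$, and $j!\ge(j/e)^j$. \qed

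\subsection{Proof of Lemma~\ref{lem:decomp}}

We first describe one round, which handles at least half of the columns.

\paragraph{Greedy row selection.}
Let $z_1,\dots,z_M\in\mathbb R^N$ be the rows of $\bZ$, and let $r=\min\{k,\operatorname{rank}\bZ\}$. For $j=1,\dots,r$, select a row farthest from the span of the rows already selected. Let $\delta_j$ be its squared distance from that span, and let $q_j$ be its normalized residual. The vectors $q_j$ are orthonormal, and $\delta_1\ge\dots\ge\delta_r$.

Let $I_j$ index the first $j$ selected rows. By the Cauchy--Binet formula,
\[
\sum_{|J|=j}\det(\bZ_{I_j,J})^2=\delta_1\cdots\delta_j\ge\delta_j^{\,j}.
\]
The summands are the principal minors of order $j$ of the PSD matrix $\sum_{i\in I_j}z_iz_i^\top$. Lemma~\ref{lem:round} with the all-ones vector thus finds $J$ with $\det(\bZ_{I_j,J})^2\ge(j\delta_j/(eN))^j$. If $\delta_j\ge3N/j$ for some $j$, this is a large minor and we stop. So assume that
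\begin{equation}\label{eq:residual}
\delta_j<3N/j\qquad(1\le j\le r).
\end{equation}

\paragraph{Factoring the projection.}
Define $\bP\in\mathbb R^{M\times r}$ and $\bQ\in\mathbb R^{r\times N}$ by
\[
\bP_{ij}=\sqrt{j/N}\,\langle z_i,q_j\rangle,\qquad \bQ_{jc}=\sqrt{N/j}\,(q_j)_c.
\]
Row $i$ of $\bP\bQ$ is the projection of $z_i$ onto the span of $q_1,\dots,q_r$. If $\operatorname{rank}\bZ\le k$, which holds when $N\le k$, then $\bZ=\bP\bQ$. Otherwise every row of $\bZ-\bP\bQ$ has squared norm at most $\delta_k<3N/k$.

The greedy choice implies $\sum_{j\ge\ell}\langle z_i,q_j\rangle^2\le\delta_\ell$ for all $i$ and all $\ell\le r$. With \eqref{eq:residual}, this gives
\[
\sum_j\bP_{ij}^2=\frac1N\sum_{\ell=1}^r\sum_{j=\ell}^r\langle z_i,q_j\rangle^2\le\frac1N\sum_{\ell=1}^r\delta_\ell\le3H_k.
\]
Also $\|\bQ\|_F^2\le NH_k$, so fewer than $N/2$ columns of $\bQ$ have squared norm above $2H_k$. On all the other columns, define $\bA$ to agree with $\bP\bQ$ and $\bE$ to agree with $\bZ-\bP\bQ$.

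\paragraph{Combining the rounds.}
Repeat the round on the submatrix of $\bZ$ formed by the unhandled columns, until none remain. There are at most $1+\log_2N$ rounds. If none of them finds a large minor, each row of $\bE$ has squared norm at most $(3N/k)(1+\frac12+\frac14+\cdots)=6N/k$, and $\bE=\bm0$ if $N\le k$. This proves (b).

Place the matrices $\bP$ of all rounds side by side to form $\widehat\bP$. Place the retained columns of the matrices $\bQ$ block diagonally to form $\widehat\bQ$. Up to the order of the columns, $\bA=\widehat\bP\widehat\bQ$. The rows of $\widehat\bP$ have squared norm at most $3H_k(1+\log_2M)$, and the columns of $\widehat\bQ$ have squared norm at most $2H_k$. The product of these two bounds is $G^2$. Bounding $\|\bA_{I,J}\|_*$ by the product of the Frobenius norms of its two factors proves (a).

The algorithm needs only the numbers $\delta_j$, the products $\bP\bQ$ and the squared column norms of $\bQ$. These are rational, and Gram--Schmidt orthogonalization without normalization computes them in polynomial time. \qed

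\subsection{Proof of Theorem~\ref{thm:search}}

Each state has at most $M^2$ successors, so $|\mathcal F_\ell|\le M^{2\ell+1}$. Each call to Lemma~\ref{lem:decomp} is made on a submatrix of $\bR$ or $\bR^\top$. This gives the running time.

Now suppose that the output is \textsc{none} and that the norm bound holds. All minors of order $1,\dots,s$ then have absolute value below $1$. In particular, $|\bR_{ij}|<1$ for all $i,j$. We treat the two terms of \eqref{eq:nu} separately.

\paragraph{The first term.}
Let $j=|T|\le k+1$. If $j\le s$, then $|\det(\bR_T)|\le1$. Suppose $j>s$. By Cauchy--Binet, the $s$-th elementary symmetric function of the squared singular values of $\bR_T$ is the sum of the squares of its $\binom js^2$ minors of order $s$. Maclaurin's inequality therefore gives
\[
|\det(\bR_T)|^{2s/j}\le\binom js^{-1}\binom js^2\le(ej/s)^s\le(5k/s)^s.
\]
Thus $|\det(\bR_T)|\le(5k/s)^{j/2}$.

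\paragraph{The second term: an extremal submatrix.}
Let $\eta$ be the maximum of $\|\bR_{I,J}\|_*/(|I|+|J|)$ over nonempty sets $I,J$ of size at most $k$. We claim that
\begin{equation}\label{eq:eta}
\eta\le4G\alpha^{(1+1/s)/2}.
\end{equation}
This suffices. Indeed, split $T$ into two parts of size at most $k$. The triangle inequality over the four resulting blocks gives $\|\bR_T\|_*\le4\eta|T|$. The AM--GM inequality for the singular values then gives $|\det(\bR_T)|\le(4\eta)^{|T|}$.

Suppose that \eqref{eq:eta} fails, so that
\begin{equation}\label{eq:g}
g:=\frac{\eta^2}{16G^2\alpha}>\alpha^{1/s}\ge1.
\end{equation}
Fix $I,J$ that attain $\eta$. For every $J'\subseteq J$, maximality gives
\begin{equation}\label{eq:mindeg}
\|\bR_{I,J'}\|_*\ge\|\bR_{I,J}\|_*-\|\bR_{I,J\setminus J'}\|_*\ge\eta|J'|.
\end{equation}
Likewise, $\|\bR_{I',J}\|_*\ge\eta|I'|$ for every $I'\subseteq I$.

Define the \emph{score} of a state $(\bR,S)$ as $|S\cap J|/|S|^\beta$, and that of $(\bR^\top,S)$ as $|S\cap I|/|S|^\beta$. The numerator is at most $\min\{k,|S|\}\le k^{1-\beta}|S|^\beta$, so no score exceeds $\alpha$. Some state in $\mathcal F_0$ has score $1$. We will show that, for $\ell<s$, every state in $\mathcal F_\ell$ with score $\Gamma\ge1$ has a successor with score at least $g\Gamma$. Then $\mathcal F_s$ contains a state with score at least $g^s>\alpha$, a contradiction.

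\paragraph{Level sets.}
Let $z$ be a nonzero vector with entries in $[0,1]$, and let $W$ be any set of indices. Then
\begin{equation}\label{eq:level}
\text{some level set $S'$ of $z$ satisfies}\quad\frac{|S'\cap W|}{|S'|^\beta}\ge\frac{z(W)}{|z|^\beta}.
\end{equation}
To see this, let $\Gamma'$ be the largest value of the left side, and let $S_\theta=\{j:z_j\ge\theta\}$. Since $0<\beta<1$, Jensen's inequality gives
\[
z(W)=\int_0^1|S_\theta\cap W|\,d\theta\le\Gamma'\int_0^1|S_\theta|^\beta\,d\theta\le\Gamma'|z|^\beta.
\]

Now take a state with score $\Gamma\ge1$. Transposing $\bR$ and exchanging $I$ with $J$ preserves all the facts above, so we may assume that the state is $(\bR,S)$. Put $N=|S|$, $J'=S\cap J$ and $a=|J'|=\Gamma N^\beta$. Let $\bR_{\GS,S}=\bA+\bE$ be the decomposition computed at this state.

\paragraph{Backbone step ($N\le k$).}
Here $\bR_{\GS,S}=\bA$. Let $z_i=\min\{1,\|\bR_{i,S}\|^2\}$. The bound on the column norms gives $|z|\le NM/k$. Let $I_1=\{i\in I:z_i=1\}$ and $I_0=I\setminus I_1$. By \eqref{eq:mindeg} and Lemma~\ref{lem:decomp}(a),
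\[
\eta a\le\|\bA_{I_1,J'}\|_*+\sqrt a\,\|\bR_{I_0,J'}\|_F
\le G\sqrt{a\,z(I_1)}+\sqrt{a\,z(I_0)}\le2G\sqrt{a\,z(I)}.
\]
Hence $z(I)\ge\eta^2a/(4G^2)$. By \eqref{eq:level} and $(M/k)^\beta=\alpha$, some successor $(\bR^\top,S')$ has score at least
\[
\frac{\eta^2a}{4G^2(NM/k)^\beta}=\frac{\eta^2}{4G^2\alpha}\,\Gamma\ge g\Gamma.
\]

\paragraph{Hair step ($N>k$).}
Since $\Gamma\ge1$, we have $a\ge k^\beta$, that is, $k\le\alpha a$. By Lemma~\ref{lem:decomp}(a) and \eqref{eq:g},
\[
\|\bA_{I,J'}\|_*\le G\sqrt{ka}\le G\sqrt\alpha\,a\le\eta a/2.
\]
Together with \eqref{eq:mindeg}, this gives $\|\bE_{I,J'}\|_*\ge\eta a/2$, and so $\|\bE_{I,J'}\|_F^2\ge\eta^2a/4$. Some $i\in I$ therefore has $\|\bE_{i,J'}\|^2\ge\eta^2a/(4k)$.

Set $z_j=\bE_{ij}^2/(4G^2)$ for $j\in S$ and $z_j=0$ otherwise. Lemma~\ref{lem:decomp}(a) for a single entry gives $|\bA_{ij}|\le G$. Hence $|\bE_{ij}|\le1+G\le2G$ and $z_j\le1$. Lemma~\ref{lem:decomp}(b) and $G^2\ge6$ give $|z|\le N/k$. The vector $z$ has the same level sets as $(\bE_{ij}^2)_{j\in S}$. By \eqref{eq:level}, some successor $(\bR,S')$ has score at least
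\[
\frac{\eta^2a}{16G^2k\,(N/k)^\beta}=\frac{\eta^2}{16G^2\alpha}\,\Gamma=g\Gamma.
\]
This completes the contradiction and proves \eqref{eq:eta}. \qed

\subsection{Proof of Lemma~\ref{lem:resolvent}}

(a) Take determinants in $\bI+t\bD_{x+y}\bL=(\bI+\bD_y\bR)(\bI+t\bD_x\bL)$. In particular, $\partial p/\partial x_i=p\,\bR_{ii}$. Since $c_j$ is homogeneous of degree $j$, Euler's identity gives the formula for $\mu$.

(b) Let $v$ be column $i$ of $\bR$, so that $((t\bL)^{-1}+\bD_x)v=\one_i$. Then
\[
\bR_{ii}=v^\top\one_i=v^\top(t\bL)^{-1}v+v^\top\bD_xv\ge\sum_jx_j\bR_{ji}^2.
\]
Replacing $\bL$ by $\bL^\top$ replaces $\bR$ by $\bR^\top$ and gives the other inequality.

(c) Let $\bN=\bR_{I\cup J}$. It is PD, so $\det(\bI+\bN)>0$ and
\[
\det(\bI+\bN)^2=\det(\bI+\bN+\bN^\top+\bN^\top\bN)\ge\det(\bI+\bN^\top\bN).
\]
By Cauchy--Binet, the right side is the sum of the squares of all minors of $\bN$. One of these minors is $\det(\bR_{I,J})$. \qed

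\subsection{Proof of Lemma~\ref{lem:interp}}

Put $a_j=c_j(x)t^j>0$. Then $q(\tau):=\sum_ja_j\tau^j=\prod_i(1+\tau\lambda_i)$, where the $\lambda_i$ are the eigenvalues of the PD matrix $t\bD_x^{1/2}\bL\bD_x^{1/2}$. If $\operatorname{Re}\tau>0$, then
\[
|1+\tau\lambda_i|^2-|1-\tau\bar\lambda_i|^2=4\operatorname{Re}\tau\operatorname{Re}\lambda_i>0.
\]
The eigenvalues are closed under conjugation, so $|q(\tau)|>|q(-\tau)|$. It follows that
\[
\tfrac12\big(q(\tau)+(-1)^kq(-\tau)\big)=\sum_{j\equiv k\ (\mathrm{mod}\ 2)}a_j\tau^j
\]
vanishes only on the imaginary axis. After division by $\tau$ when $k$ is odd, this is a polynomial in $\tau^2$ with positive coefficients, and in that variable all its roots are real. By Newton's inequalities its coefficients are log-concave. A term of a positive log-concave sequence is at least the smaller of any two terms that enclose it. \qed

\subsection{Proof of Lemma~\ref{lem:exchange}}

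We use Tucker's principal pivot transform \citep[see][]{tsatsomeros2000} and derive the two properties we need. For $W\subseteq\GS$, let $\bK_W$ have the rows of $\bL$ at the indices in $W$ and the rows of $\bI$ elsewhere. Then $\det\bK_W=\det(\bL_W)>0$. Put $\bL'=\bK_{\GS\setminus U}\bK_U^{-1}$.

For $v'=\bK_Uv$ we have $v'^\top\bL'v'=(\bK_Uv)^\top\bK_{\GS\setminus U}v=v^\top\bL v$, so $\bL'$ is PD. If $\bK'_W$ is built from $\bL'$ in the same way, then comparing rows shows $\bK'_W\bK_U=\bK_{U\sd W}$. Hence $\det(\bL'_W)=\det(\bL_{U\sd W})/\det(\bL_U)$.

Let $\bN=\bL'_{U\sd T}$, which is PD and has odd order $n=|U\sd T|$. By Cramer's rule,
\begin{equation}\label{eq:pivot}
\bN_{ii}\,(\bN^{-1})_{ii}=\frac{\det(\bL_{U\sd\{i\}})}{\det(\bL_U)}\cdot\frac{\det(\bL_{T\sd\{i\}})}{\det(\bL_T)}.
\end{equation}
Replacing $\bN$ by $\bD\bN\bD$, for a positive diagonal matrix $\bD$, keeps it PD and does not change the left side of \eqref{eq:pivot}. So we may assume that all $\bN_{ii}=1$. As $n$ is odd, $\bN$ has a real eigenvalue $\lambda$. All eigenvalues of $\bN$ and $\bN^{-1}$ have positive real parts, so $0<\lambda\le\tr\bN=n$ and $\tr\bN^{-1}\ge1/\lambda\ge1/n$. Therefore \eqref{eq:pivot} is at least $1/n^2$ for some $i$. \qed

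\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

In Steps 1--5 we assume that $(\bL+\bL^\top)/2\succeq\delta\bI$ for some $0<\delta\le1$ and analyze Algorithm~\ref{alg:map}. Step~6 removes this assumption.

\paragraph{Step 1: invariants.}
Just before an addition or a doubling, no deletion is available and $\mu<k$. Hence $|u|/2\le\sum_iu_i\bR_{ii}\le\mu<k$. An addition increases $|u|$ by at most $2k$. So $|u|\le4k$ at all times, and $|u|<2k$ at every doubling.

Consider the potential $\Phi=p(x,t)/2^{|u|}$, which is initially at least $1$. By Lemma~\ref{lem:resolvent}(a), a deletion multiplies it by $2(1-\bR_{ii})\ge1$. By Lemma~\ref{lem:resolvent}(a) and (c), an addition with $|I|=|J|=j$ multiplies it by at least $8^j/2^{2j}\ge2$. A doubling does not decrease it, because $p$ has nonnegative coefficients.

\paragraph{Step 2: termination.}
Initially $t\|\bL\|\le1/3$ and $\|\bD_x\|\le1$, so $\|\bR\|\le1/2$. Then $\mu\le k/2$, and $\bR/8$ has no large minor. The first iteration is therefore a doubling, so $x^-$ is defined.

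We have $\mu=M-\tr\big((\bI+t\bD_x^{1/2}\bL\bD_x^{1/2})^{-1}\big)$. The matrix being inverted has symmetric part at least $(t\delta k/M)\bI$, so its inverse has norm at most $M/(t\delta k)$. Once $t\ge M^2/\delta$, we get $\mu\ge M-1\ge k$ and the loop ends. Thus $t<2M^2/\delta$ throughout, which bounds the number of doublings.

The number of additions is at most $\log_2$ of the final potential, and $\Phi\le(1+t(4k+1)\|\bL\|)^M$. There are at most $2k$ deletions for each addition. So the number of iterations is polynomial in the input length and $\log(1/\delta)$. The same holds for the bit lengths of $x$, $t$ and $\bR(x,t)$.

\paragraph{Step 3: an upper bound on all small sets.}
From now on, $t$ denotes the value just before the last doubling. The state at that moment is $(x^-,t)$, and the final state is $(x^+,2t)$. Put $p^-=p(x^-,t)$ and $p^+=p(x^+,2t)$. By Step~1 and the loop condition,
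\begin{equation}\label{eq:states}
\mu(x^-,t)<k\le\mu(x^+,2t),\qquad p^+\ge4^{-k}p^-,\qquad |y|\le3k+16\cdot5k=83k.
\end{equation}

Let $\bR=\bR(x^-,t)$. Algorithm~\ref{alg:search} returned \textsc{none} on $\bR/8$, so $\bR_{ii}<8$ for all $i$. Every entry of $x^-$ is at least $k/M$. By Lemma~\ref{lem:resolvent}(b), the rows and columns of $\bR/8$ thus have squared norm at most $M/k$, and Theorem~\ref{thm:search} applies.

Write $w(T)=t^{|T|}\det(\bL_T)$ and $\Lambda=(1+8\nu)^{k+1}$. For every $T$ with $|T|\le k+1$,
\begin{equation}\label{eq:cert}
w(T)\le p(x^-+\one_T,t)=p^-\sum_{W\subseteq T}\det(\bR_W)\le\Lambda p^-.
\end{equation}

\paragraph{Step 4: a large coefficient on each side of $k$.}
Write $a_j(z)=c_j(z)t^j=\sum_{|U|=j}z^Uw(U)$, with $a_{-1}=a_{M+1}=0$. These functions are nondecreasing in each coordinate of $z\ge0$. We claim that
\begin{equation}\label{eq:sides}
a_j(y)\ge(j+k)^2\,16^{-k}p^-
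\end{equation}
holds for some $j\le k$ and also for some $j\ge k$.

The numbers $a_j(x^-)/p^-$ form a probability distribution on $j$ with mean below $k$. By Markov's inequality, the values $j\le k$ have total mass at least $1/(k+1)$. So some $j\le k$ has $a_j(y)\ge a_j(x^-)\ge p^-/(k+1)^2$. This implies \eqref{eq:sides}, because $(j+k)(k+1)\le2k(k+1)\le4^k$.

The numbers $\pi_j=2^ja_j(x^+)/p^+$ form a probability distribution with mean at least $k$. The values $j<k$ contribute at most $k-1$ to this mean, so $\sum_{j\ge k}j\pi_j\ge1$. Since $\sum_{j\ge1}j^38^{-j}<1$, some $j\ge k$ has $\pi_j\ge j^28^{-j}$. For this $j$, \eqref{eq:states} gives
\[
a_j(y)\ge16^ja_j(x^+)=8^j\pi_jp^+\ge j^2\,4^{-k}p^-\ge(j+k)^2\,4^{-k-1}p^-,
\]
which again implies \eqref{eq:sides}.

\paragraph{Step 5: parity and rounding.}
Let $\theta=w(Y^*)/(84k\cdot16^k\Lambda)>0$, and let $j$ satisfy \eqref{eq:sides}. We show that there are an item $i$ and an index $j'$ with
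\begin{equation}\label{eq:parity}
j'\equiv k\pmod2,\qquad|j'-j|\le1,\qquad a_{j'}(y+\one_i)\ge\theta.
\end{equation}
If $j\equiv k\pmod2$, take $j'=j$ and any $i$, and combine \eqref{eq:sides} with \eqref{eq:cert} for $T=Y^*$.

Otherwise, $|U\sd Y^*|$ is odd and at most $j+k$ for every $U$ of size $j$. Apply Lemma~\ref{lem:exchange} to $t\bL$, and bound $w(Y^*\sd\{i\})$ by \eqref{eq:cert}. This gives
\[
w(U)\,w(Y^*)\le(j+k)^2\Lambda p^-\Big(\sum_{i\in U}w(U\setminus\{i\})+\sum_{i\in Y^*\setminus U}w(U\cup\{i\})\Big).
\]
Multiply by $y^U$ and sum over all $U$ of size $j$ to obtain
\[
a_j(y)\,w(Y^*)\le(j+k)^2\Lambda p^-\Big(|y|\,a_{j-1}(y)+\sum_{i\in Y^*}a_{j+1}(y+\one_i)\Big).
\]
By \eqref{eq:sides}, the expression in large parentheses is at least $84k\theta$. Since $|y|+k\le84k$, one of the numbers $a_{j-1}(y)$ and $a_{j+1}(y+\one_i)$ is at least $\theta$. This proves \eqref{eq:parity}.

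In \eqref{eq:parity}, $j\le k$ forces $j'\le k$, and $j\ge k$ forces $j'\ge k$. Apply it to the two indices of Step~4, obtaining items $i$ and $i'$, and let $y'=y+\one_i+\one_{i'}$. There are then indices $j_1\le k\le j_2$, both of the same parity as $k$, with $a_{j_1}(y')\ge\theta$ and $a_{j_2}(y')\ge\theta$. Lemma~\ref{lem:interp} gives $a_k(y')\ge\theta$.

The algorithm rounds $y'$, and $|y'|\le83k+2\le84k$. By Lemma~\ref{lem:round}, its output satisfies
\[
\det(\bL_Y)\ge(84e)^{-k}\,t^{-k}\theta=\frac{\det(\bL_{Y^*})}{84k\,(16\cdot84e)^k\,(1+8\nu)^{k+1}}.
\]
Since $1\le\nu\le\sqrt{5k}$, the denominator is at most $(C_0\nu)^k$ for an absolute integer constant $C_0\ge1$.

\paragraph{Step 6: semidefinite kernels.}
Let $\bL$ be any rational PSD matrix. After scaling, its entries are integers of absolute value at most some integer $B\ge1$. Set $\delta=\frac12(4C_0k^2B)^{-k}$, which has polynomial bit length, and run Algorithm~\ref{alg:map} on $\bL+\delta\bI$. For every $Y$ of size $k$,
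\[
0\le\det(\bL_Y+\delta\bI)-\det(\bL_Y)=\sum_{W\subsetneq Y}\delta^{k-|W|}\det(\bL_W)\le\delta(2kB)^k\le\tfrac12(C_0\nu)^{-k},
\]
where the last step uses $\nu\le2k$. If $\det(\bL_{Y^*})=0$, there is nothing to prove. Otherwise $\det(\bL_{Y^*})\ge1$, and the output satisfies
\[
\det(\bL_Y)\ge(C_0\nu)^{-k}\big(\det(\bL_{Y^*})-\tfrac12\big)\ge(2C_0\nu)^{-k}\det(\bL_{Y^*}).
\]
Take $C=2C_0$. The running time follows from Step~2 and Theorem~\ref{thm:search}. \qed

\subsection{Proof of Corollary~\ref{cor:exponent}}

Take $s=\min\{k,\lceil1/\varepsilon\rceil\}$. If $s=k$, then $\nu\le\sqrt5$. If $\beta\le2\varepsilon$, then $\nu\le\sqrt{5k}\le\sqrt5\,k^{(1-\beta)/2+\varepsilon}$. In the remaining case $\log M\le(\log k)/(2\varepsilon)$, so $G=O(k^{\varepsilon/2})$ with a constant that depends on $\varepsilon$. Also $\alpha^{1/(2s)}\le k^{\varepsilon/2}$, and hence $\nu=O(k^{(1-\beta)/2+\varepsilon})$. For the second bound take $s=\lceil\log_2k\rceil$, so that $\alpha^{1/(2s)}\le\sqrt2$. In both cases, use $\sqrt\alpha\le M^{1/8}$.

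Given an $m\times n$ matrix $\bB$, use the skew-symmetric kernel $\bL=\left(\begin{smallmatrix}\bm0&\bB\\-\bB^\top&\bm0\end{smallmatrix}\right)$ with budget $2k$. A set made of row indices $I$ and column indices $J$ has determinant $\det(\bB_{I,J})^2$ if $|I|=|J|$, and $0$ otherwise. A ratio of $\rho^{2k}$ for $\bL$ is therefore a ratio of $\rho^k$ for $|\det(\bB_{I,J})|$. \qed

\subsection{Proof of Corollary~\ref{cor:logdet}}

Let $f=\log\det(\bL_Y)$ and $f^*=\log\det(\bL_{Y^*})$. A nonnegative determinant is the product of the singular values, so $f\ge k\log\sigma_{\min}>0$ and $f^*\le k\log\sigma_{\max}$. Theorem~\ref{thm:main} gives $f^*\le f+k\log\rho$. Hence
\[
\frac{f^*}{f}\le\min\Big\{\frac{\log\sigma_{\max}}{\log\sigma_{\min}},\ 1+\frac{\log\rho}{\log\sigma_{\min}}\Big\},
\]
which is the claim. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

For each edge $\{i,j\}$, let $\bL_{ij}=-\bL_{ji}$ be an independent uniform sign. Set all other entries to $0$. Run the algorithm with every budget up to $k$, and return the densest of the induced subgraphs found. By Hadamard's inequality and AM--GM, a set $Y$ induces average degree at least $\det(\bL_Y)^{2/|Y|}$. It thus suffices to show that, with probability at least $1/2$, some nonempty $Y$ with $|Y|\le k$ has $\det(\bL_Y)^{2/|Y|}=\Omega(d^*/\log^3k)$.

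Assume $d^*>0$. By repeatedly deleting vertices of low degree, we obtain a nonempty set $F$ of at most $k$ vertices whose induced degrees $d_i$ are all at least $d^*/2$. For $i,j\in F$, define
\[
x_i=\frac{d_i}{\sum_{l\in F}d_l},\qquad
\bN_{ij}=\sqrt{x_ix_j}\,\bL_{ij},\qquad
\bB_{ij}=\frac{\bL_{ij}}{\sqrt{\max\{d_i,d_j\}}}.
\]
The inner product $\sum_{i,j}\bN_{ij}\bB_{ij}$ is the average of $\sqrt{\min\{d_i,d_j\}}$ over the edges inside $F$. It is therefore at least $\sqrt{d^*/2}$.

We use the following bound \citep[Theorem~1.5]{tropp2012}. If fixed $m\times m$ matrices $\bB_f$ satisfy $\sum_f\bB_f\bB_f^\top\preceq\bI$ and $\sum_f\bB_f^\top\bB_f\preceq\bI$, and the $\xi_f$ are independent uniform signs, then
\[
\Pr\Big(\Big\|\sum_f\xi_f\bB_f\Big\|\ge\tau\Big)\le2m\,e^{-\tau^2/2}.
\]
Our $\bB$ is such a sum over the edges $f=\{i,j\}$ inside $F$, with $\bB_f\bB_f^\top=\bB_f^\top\bB_f=\bD_{\one_f}/\max\{d_i,d_j\}$. So, with probability at least $1/2$, we have $\|\bB\|\le\tau:=\sqrt{2\log(4k)}$. On this event, duality of the operator and nuclear norms gives $\|\bN\|_*\ge\sqrt{d^*/2}\,/\tau$.

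The matrix $\bN$ is skew-symmetric, so its nonzero singular values come in equal pairs, with values $\lambda_1\ge\lambda_2\ge\cdots$. As $\|\bN\|_*=2\sum_r\lambda_r$, some $r$ has $2r\lambda_r\ge\|\bN\|_*/H_k$. Put $j=2r\le k$. The identity
\[
\det(\bI+t\bD_x\bL_F)=\det(\bI+t\bN)=\prod_l(1+t^2\lambda_l^2)
\]
shows that $c_j(x)\ge\lambda_r^{\,j}$ for the kernel $\bL_F$. Since $|x|=1$, Lemma~\ref{lem:round} yields a set $Y$ of size $j$ with
\[
\det(\bL_Y)^{2/j}\ge\Big(\frac{j\lambda_r}e\Big)^2\ge\frac{d^*}{2e^2\tau^2H_k^2}=\Omega\Big(\frac{d^*}{\log^3k}\Big),
\]
as required. \qed

\subsection{Proof of Corollary~\ref{cor:dvr}}

The first statement follows from Corollary~\ref{cor:exponent}, because $b(1-b)$ is increasing on $[0,1/2]$.

For the second, we may decrease $\varepsilon$ until the conjecture applies with $\gamma=1-\beta$ and $k=\lfloor M^\beta\rfloor$. Suppose that base $O(M^{\beta(1-\beta)/2-\varepsilon})$ is achievable, and repeat the procedure of Theorem~\ref{thm:hard} $M$ times. If the graph has a $k$-vertex subgraph of average degree $k^{1-\beta-\varepsilon}$, then with high probability we find a subgraph on at most $k$ vertices with average degree $\Omega(M^\varepsilon/\log^3M)$.

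In $\mathcal G(M,M^{-\beta})$, a fixed set of $j\le k$ vertices spans at most $j/2$ edges in expectation. By the Chernoff bound, it spans at least $j\log M$ edges with probability at most $(e/(2\log M))^{j\log M}$, which is at most $M^{-3j}$ for large $M$. A union bound shows that, with high probability, every subgraph on at most $k$ vertices has average degree below $2\log M$. The two cases can thus be distinguished in polynomial time, contrary to the conjecture. \qed

\end{document}
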